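# Four Topologies Determine the Worst-Case Stability Limit of DC Microgrids with Stiff Sources and Regulated Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—Topology invariant stability certificates treat all network graphs alike. This paper determines which features of the graph matter. We consider linearized DC microgrids with stiff sources, RL lines whose time constants differ by at most a factor $\kappa$, and a finite catalogue of regulated loads that are individually stable and damped at high frequency. Load sizes and line resistances are arbitrary, and lines may be opened or shorted. We prove that the least steady-state loading at which a graph can carry an unstable network depends only on which of four types it belongs to: star, unbranched feeders, branched tree, or graph with a loop. In each case a circuit with at most three lines is worst. As functions of the catalogue, exactly one, three, or four of these limits are distinct, according as $\kappa=1$, $1<\kappa\le2$, or $\kappa>2$. We also give a decentralized phase test that is necessary and sufficient for the stability of all radial networks up to a given loading, and the sharp factors by which radial and meshed limits can fall below the single-line limit.

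## I. Introduction

A DC microgrid that its users can extend and rewire must be certified before its graph is known. Regulated converters make this difficult. They present a negative incremental conductance at low frequency, and they can oscillate against the inductance of the lines.

Classical impedance criteria, starting with Middlebrook's [2], examine a single source–load interface. Cavanagh, Vorobev and Turitsyn [3] treated networks by rotating all admittances through a common angle and assigning a dissipative path to each load. Chevalier *et al.* [1] removed the graph from the test. Their certificate asks that, at each nonzero frequency along a homotopy, all component admittances lie in one half-plane, and it assumes operation away from the nose of the power–voltage curve. Further decentralized conditions have been obtained for DC grids [4], [5] and AC grids [6], [7]. In particular, [6] allows the line $R/X$ ratios to range over an interval. These are sufficient conditions, and they do not rank one graph against another.

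A separate body of work concerns the graph itself. The two-bus circuit is the worst topology for the existence of an equilibrium, given total power and total resistance [8], [9]. Inverter networks with a uniform $R/X$ ratio can be reduced to two-bus equivalents [10]. The effect of node degree on DC transients has been studied by simulation [11]. For AC grids, there are exact graph-theoretic stability criteria for a given network [12], and an added line can destroy synchrony [13].

In the tests of [1], a radial network loses stability at a lower controller gain than a meshed one. This raises a question that seems not to have been asked. For given component types and a given distance from the nose, which graphs are more dangerous than others? We answer it for the model of Section II. The contributions are the following.

1. We prove that all graphs fall into four types with a common critical loading within each type (Theorem 1). The main step reduces every tree to a three-line fork and every feeder to two lines.
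2. We derive a necessary and sufficient decentralized certificate for radial networks (Theorem 2). It implies that load types which are radially compatible in pairs are radially compatible together.
3. We find the largest possible ratios of the single-line limit to the radial and meshed limits. We also show that branching can matter if and only if line time constants can differ by more than a factor of two (Theorem 3).

Section II states the model. Sections III, IV and V prove the three results. Section VI explains their use in design, Section VII discusses their scope, and Section VIII concludes.

## II. Technical Background

This section defines the networks, their loading, and the problem to be solved.

### A. Network and Load Model

Sources are stiff, as in the numerical tests of [1], so in the small-signal model they merge into one grounded node. A *topology* $G$ is a finite connected multigraph, without self-loops, on this node and at least one bus. It is *radial* if it is a tree. A path between two sources therefore counts as a loop.

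Fix $0<\tau_-\le\tau_+$ and put $\kappa=\tau_+/\tau_-$. Line $e$ has impedance $r_e(1+s\tau_e)$ with $r_e>0$ and $\tau_e\in[\tau_-,\tau_+]$.

A *catalogue* is a finite list of functions $w_1,\dots,w_N$. A load of kind $\ell$ and size $p$ has admittance $-p\,w_\ell(s)$. Any loads may share a bus. Thus bus $i$ has shunt admittance $-p_iw^{(i)}(s)$, where $p_i\ge0$ and $w^{(i)}$ is a convex combination of the $w_\ell$.

**Assumption 1.** Each $w_\ell$ is real rational, has no pole in $\operatorname{Re}s\ge0$, and satisfies $w_\ell(0)=1$. As $s\to\infty$,
$$-w_\ell(s)=c_\ell s+g_\ell+O(1/s),\qquad c_\ell\ge0,\quad g_\ell+c_\ell/\tau_+>0 .$$

The value at $s=0$ expresses constant power behavior. The last condition expresses high-frequency damping. The filtered buck converter of [1] meets it with $c_\ell>0$ and $g_\ell=0$.

A *network on $G$* is any choice of these parameters. We also allow lines of $G$ to be opened or shorted. Self-loops, and buses cut off from the source or merged with it, are then discarded. With $E$ the incidence matrix without the source column,
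$$\mathbf Y(s)=E^\top\operatorname{diag}\Big(\frac1{r_e(1+s\tau_e)}\Big)E-\operatorname{diag}\big(p_iw^{(i)}(s)\big).$$
An *eigenmode* is a zero of $\det\mathbf Y$. A network is *unstable* if it has an eigenmode with $\operatorname{Re}s\ge0$, and *stable* otherwise.

### B. Critical Loading

Let $\mathbf L=E^\top\operatorname{diag}(1/r_e)E$. The *loading* of a network is
$$\max_{v\ne0}\ \frac{v^\dagger\operatorname{diag}(p)\,v}{v^\dagger\mathbf Lv}.$$
The matrix $\mathbf Y(0)=\mathbf L-\operatorname{diag}(p)$ is positive definite exactly when the loading is below $1$. Loading $1$ is the nose point.

**Problem 1.** Let $\Lambda(G)$ be the infimum of the loadings of the unstable networks on $G$. How does $\Lambda(G)$ depend on $G$?

We use the zero exclusion argument of [1], [3] in the following form.

**Lemma 1.** There is an $\Omega$ such that no network has an eigenmode with $\operatorname{Re}s\ge0$ and $|s|\ge\Omega$. If a network is unstable, then scaling all $p_i$ by some $\alpha\in(0,1]$ produces an eigenmode on the imaginary axis.

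*Proof.* Choose $a\in(0,1/\tau_+)$ with $g_\ell+ac_\ell>0$ for all $\ell$, and let $\mathcal D=1+a/s$. Then
$$-\mathcal Dw_\ell=c_\ell s+g_\ell+ac_\ell+O(1/s),\qquad \frac{1+s\tau}{\mathcal D}=\tau s+1-a\tau+O(1/s).$$
Both have positive real part for large $|s|$ with $\operatorname{Re}s\ge0$, uniformly in $\ell$ and $\tau$. There $\operatorname{Re}\{\mathcal D\,v^\dagger\mathbf Yv\}>0$ for all $v\neq0$, which proves the first claim.

The unloaded network is stable. By the argument principle, the number of eigenmodes in the right half-disc of radius $\Omega$ can change with $\alpha$ only if one meets the imaginary axis. ∎

## III. Classification of Topologies

The idea is to fix $s$ and follow the admittance of a subtree, divided by its steady-state value, from the leaves toward the source. Parallel connection takes convex combinations of this ratio, and a series line applies a Möbius map. One might expect each level of the tree to produce new values. We show that, unless $s$ can already be an eigenmode, nothing new appears after one level.

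### A. A Load Behind One Line

Fix $s$ with $\operatorname{Re}s\ge0$, and define
$$Z=\{1+s\tau:\tau_-\le\tau\le\tau_+\},\qquad P=\operatorname{conv}\{0,w_1(s),\dots,w_N(s)\},$$
$$S=\{t/z:\ t\ge1,\ z\in Z\}.$$
The ends of $Z$ are $z_\pm=1+s\tau_\pm$.

A load $-pw$ behind a line of impedance $(r/p)z$ has admittance $-pw/(1-rzw)$. For $r<1$ its steady-state value is $-p/(1-r)$. The ratio of the two is
$$F_{r,z}(w)=\frac{(1-r)w}{1-rzw}.$$
If $w\notin S$, this formula is defined for all $r\in[0,1]$ and $z\in Z$. In the reciprocal variables $u=1/w$ and $u'=1/F_{r,z}(w)$, it reads
$$u=(1-r)u'+rz. \tag{1}$$
So a line moves $u$ directly away from $z$.

Suppose that $P\cap S=\emptyset$, and let
$$Q=\{F_{r,z}(w):\ w\in P,\ r\in[0,1],\ z\in Z\}.$$
This set is compact and connected, and it contains $P$. The reciprocals of $S$ form the convex set $\operatorname{conv}(\{0\}\cup Z)\setminus\{0\}$, so (1) gives $Q\cap S=\emptyset$. Applying (1) twice and using the convexity of $Z$ gives $F_{r,z}(Q)\subset Q$.

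Define
$$W_1=P,\qquad W_2=\bigcup_{a\in P,\ b\in Q}[a,b],\qquad W_3=\bigcup_{a,b\in Q}[a,b].$$
The Fenchel–Bunt theorem [14] says that each point in the convex hull of a compact connected planar set lies on a segment with both ends in the set. Hence $W_3=\operatorname{conv}Q$. Each $W_k$ is closed under convex combination with points of $P$. In particular, it is closed under multiplication by numbers in $[0,1]$.

**Definition 1.** For $k=1,2,3$, the set $P$ is *$k$-safe* if $P\cap S=\emptyset$ and $W_k\cap S=\emptyset$. It is *$4$-safe* if $P\cap\operatorname{conv}(1/Z)=\emptyset$.

We apply this definition to any polygon $P=\operatorname{conv}\{0,a_1,\dots,a_N\}$. Since the sets are closed under shrinking, $S$ can be replaced in it by the compact set $1/Z$. Safety therefore persists under small changes of $s$ and of the $a_\ell$.

### B. Invariance Under Further Lines

**Lemma 2.** Let $z\ne0$, and suppose that $[a,b]$ misses the ray $\{t/z:t\ge1\}$. For $w\in[a,b]$ and $r\in[0,1]$ we can write $F_{r,z}(w)=\theta x$, where $\theta\in[0,1]$ and
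$$x\in[a,b]\cup\{F_{r',z}(a),\,F_{r',z}(b):\ r'\in[0,1]\}.$$

*Proof.* Since $zF_{r,z}(w)=F_{r,1}(zw)$, take $z=1$. The case $r=1$ is trivial. If $w$ is real, then $w<1$, and $x=w$ works. By conjugation we may now assume $\operatorname{Im}w>0$ and $r<1$.

On the upper half-plane use the coordinates
$$\xi(x)=\frac{\operatorname{Re}x}{\operatorname{Im}x},\qquad \eta(x)=\frac{|x|^2-\operatorname{Re}x}{\operatorname{Im}x},\qquad \xi+\eta>0.$$
With $u=1/x$, we have $\eta=\operatorname{Re}(u-1)/\operatorname{Im}(u-1)$ and $\xi+\eta=-1/\operatorname{Im}u$. So $F_{r,1}$ preserves $\eta$ and multiplies $\xi+\eta$ by $1-r$. Multiplication by $\theta>0$ preserves $\xi$ and multiplies $\xi+\eta$ by $\theta$.

Put $c=\eta(w)$ and $\xi'=\xi(F_{r,1}(w))$, so that $-c<\xi'\le\xi(w)$. It suffices to find an $x$ in the stated set with $\xi(x)=\xi'$ and $\eta(x)\ge c$.

The open disc $\{x:|x|^2-\operatorname{Re}x<c\operatorname{Im}x\}$ has $0$, $1$ and $w$ on its boundary. By convexity, one of $[w,a]$ and $[w,b]$ misses it. Say $[w,b]$ does. Then $\eta\ge c$ on the part of $[w,b]$ above the real axis.

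- If $\operatorname{Im}b>0$, follow $[w,b]$ and then the curve $F_{r',1}(b)$ as $r'\to1$. Along this path $\eta\ge c$, and $\xi$ tends to $-\eta(b)\le-c$.
- Otherwise, follow $[w,b]$ to its real point $x_0$. We have $x_0<1$ by hypothesis, and $x_0\notin(0,1)$ because that interval lies in the disc. Also $x_0\ne0$, because the open chord $(w,0)$ lies in the disc. Thus $x_0<0$, and $\xi\to-\infty$.

In both cases the intermediate value theorem supplies $x$. ∎

**Corollary 1.** If $P$ is $k$-safe, with $k=2$ or $3$, then $F_{r,z}(W_k)\subset W_k$ for all $r\in[0,1]$ and $z\in Z$.

*Proof.* Apply Lemma 2 to a segment in the union defining $W_k$. The point $x$ lies on that segment or in $Q$. ∎

### C. The Four Types

Every topology has exactly one of the following types.

| Type | Topology | Basic circuit |
|---|---|---|
| 1 | Tree in which every bus is adjacent to the source | One line |
| 2 | Any other tree that branches only at the source | Two lines in series, with two buses |
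| 3 | Tree that branches at some bus | Fork: one trunk feeding two drops |
| 4 | Graph with a loop | Two parallel lines feeding one bus |

Opening and shorting lines never raises the type. These operations also reduce any graph to the basic circuit of its type.

**Lemma 3.** Let $G$ have type $k$, and let $\operatorname{Re}s\ge0$. There is a threshold $\mu_k(s)\in(0,\infty]$ such that, for $\lambda>0$, the set $\lambda P$ is $k$-safe exactly when $\lambda<\mu_k(s)$. It equals the least loading of a network on $G$ with eigenmode $s$, and is infinite if there is none.

*Proof.* *Step 1: if $P$ is $k$-safe, no network with loading below $1$ has eigenmode $s$.*

For $k=4$ this is the usual quadratic form argument, as in [1], [3]. Suppose $\mathbf Y(s)v=0$ with $v^\dagger\mathbf Lv=1$. Then
$$\sum_e\frac{|(Ev)_e|^2}{r_e}\,\frac1{1+s\tau_e}=\sum_ip_i|v_i|^2w^{(i)}(s).$$
The left side lies in $\operatorname{conv}(1/Z)$ and the right side lies in $P$, a contradiction.

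For $k\le3$, eliminate buses from the leaves upward, both in $\mathbf Y(s)$ and in $\mathbf L-\operatorname{diag}(p)\succ0$. We claim that the subtree at bus $i$ acts as a shunt $-m_ix_i$ in the first matrix and $-m_i$ in the second, with $m_i\ge0$ and $x_i\in W_k$. This is true at a leaf.

Let $e$ be the line above bus $i$, and put $z=1+s\tau_e$ and $r=r_em_i$. The pivot $1/r_e-m_i$ of the second matrix is positive, so $r<1$. The pivot $(1-rzx_i)/(r_ez)$ of the first is nonzero, because $x_i\notin S$. Elimination passes the weight $m_i/(1-r)$ and the value $F_{r,z}(x_i)$ to the parent bus, if there is one.

That value lies in $W_k$ by Corollary 1. The parent's value is a convex combination of a point of $P$ and the values passed by its children. For $k=3$ it lies in the convex set $W_3$. For $k=2$ there is only one child, so it lies in $W_2$. For $k=1$ no bus has a child. This proves the claim, and all pivots of $\mathbf Y(s)$ are nonzero.

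*Step 2: if $P$ is not $k$-safe, some network with loading at most $1$ has eigenmode $s$.*

We may give a bus any value in $P$. Indeed, value $\theta w$ with size $p$ can be replaced by value $w$ with size $\theta p$, which does not raise the loading.

For $k=4$, write a point of $P$ as $t/z+(1-t)/z'$, with $t\in[0,1]$ and $z,z'\in Z$. Feed a load of size $1$ and this value through the two corresponding lines, with conductances $t$ and $1-t$.

Let $k\le3$. If $P$ meets $S$, it contains some $1/z$, and one line with $r_e=p=1$ suffices. Otherwise
$$1/z=t_1F_{r_1,z_1}(a_1)+t_2F_{r_2,z_2}(a_2),$$
where $t_n\ge0$, $t_1+t_2=1$, $a_n\in P$, $r_n<1$ and $z,z_n\in Z$. For $k=2$ we can take $r_1=0$.

Use a trunk of impedance $z$. At its end, attach a load of value $a_n$ and size $p_n=t_n(1-r_n)$ through a drop of impedance $(r_n/p_n)z_n$. Omit the drop if $t_n=0$, and short it if $r_n=0$. The last pivot vanishes in both matrices, and the other pivots of $\mathbf L-\operatorname{diag}(p)$ are positive. So the loading is at most $1$ and $s$ is an eigenmode.

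*Step 3.* Replacing $P$ by $\lambda P$ and all $p_i$ by $p_i/\lambda$ leaves $\mathbf Y(s)$ unchanged and divides the loading by $\lambda$. Steps 1 and 2 thus hold with $\lambda P$ and loading $\lambda$. The safe values of $\lambda$ form an open set containing all small $\lambda$, since $\{0\}$ is safe. The lemma follows. ∎

**Theorem 1.** Under Assumption 1, every topology $G$ of type $k$ satisfies
$$\Lambda(G)=\Lambda_k:=\min_{\omega\ge0}\mu_k(j\omega).$$
This loading is attained by an unstable network on the basic circuit, and
$$1\ge\Lambda_1\ge\Lambda_2\ge\Lambda_3\ge\Lambda_4>0.$$

*Proof.* By Lemmas 1 and 3 and conjugate symmetry, $\Lambda(G)$ is the infimum of $\mu_k(j\omega)$ over $[0,\Omega]$. Since safety persists under perturbation, $\mu_k$ is lower semicontinuous. The infimum is therefore attained and positive. Also $\mu_k(0)=1$. Finally, some graph of type $k+1$ reduces to the basic circuit of type $k$, so $\mu_{k+1}\le\mu_k$. ∎

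## IV. A Decentralized Certificate for Radial Networks

We now turn $3$-safety into a phase test on individual loads. From here on $s=j\omega$ with $\omega\ge0$, so $Z$ lies on the line $\operatorname{Re}u=1$. Put
$$\mathcal B=\{0\}\cup\{w:\operatorname{Re}(1/w)>1\},\qquad \mathcal C=\{t/z:\ t\ge0,\ z\in Z\}.$$
The set $\mathcal B$ is the open disc with diameter $[0,1]$, together with $0$. It is convex, it misses $S$, and by (1) it is invariant under all $F_{r,z}$. Moreover, $\mathcal C\setminus S=\mathcal C\cap\mathcal B$ is convex.

**Lemma 4.** Let $X$ be a segment or convex polygon whose vertices lie outside $S$. If $X$ meets $S$, then it contains $t/z_+$ or $t/z_-$ for some $t\ge1$. Consequently, if $P\cap S=\emptyset$ and $k\in\{2,3\}$, then $P$ is $k$-safe if and only if $W_k$ contains neither $1/z_+$ nor $1/z_-$.

*Proof.* Since $\mathcal C\setminus S$ is convex, some vertex of $X\cap\mathcal C$ lies in $S$. It is not a vertex of $X$, so it lies on a boundary ray of $\mathcal C$. For the second claim, apply this to the segments defining $W_k$. ∎

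**Theorem 2.** Let Assumption 1 hold and let $0<\lambda<1$. All radial networks with loading at most $\lambda$ are stable **if and only if**, for each $\omega>0$, there are angles $\phi_+$ and $\phi_-$ such that, for both signs,
$$\operatorname{Re}\left\{e^{j\phi_\pm}\left(\frac1{z_\pm}-\frac{(1-r)\lambda w_\ell(j\omega)}{1-rz_\mp\lambda w_\ell(j\omega)}\right)\right\}>0\qquad\forall\ell,\ \forall r\in[0,1]. \tag{2}$$
A vanishing denominator counts as a violation.

*Proof.* By Theorem 1, it suffices to show that (2) is equivalent to $3$-safety of $\lambda P$. Absorb $\lambda$ into the values $w_\ell=w_\ell(j\omega)$. If $P$ is $3$-safe, separating $1/z_\pm$ from the compact convex set $W_3$ gives (2).

Conversely, assume (2), and let $H_\pm=\{w:\operatorname{Re}[e^{j\phi_\pm}(1/z_\pm-w)]>0\}$. Taking $r=0$ and $r=1$ shows that $P\subset H_+\cap H_-$. Since $H_\pm$ contains $0$ and has $1/z_\pm$ on its boundary, it misses the ray $\{t/z_\pm:t\ge1\}$.

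Suppose some $w_\ell\in S$. As $w_\ell\ne1/z_-$, we can write $1/w_\ell=(1-r)u'+rz_-$ with $r<1$ and $u'\in[0,z_+]$. By (1), either a denominator in (2) vanishes or $F_{r,z_-}(w_\ell)=t/z_+$ with $t\ge1$. Both are excluded. Lemma 4 now gives $P\cap S=\emptyset$.

Consider the points $w\in P$ with $F_{r,z_\mp}(w)\in H_\pm$ for all $r$. By Lemma 2 they form a convex set. It contains $0$ and every $w_\ell$, so it is all of $P$.

The reciprocals of the complement of $H_\pm$, together with $0$, form a closed disc containing $z_\pm$. By (1), if $u'$ lies in this disc and $z=z_\pm$, then so does $u$. Hence $F_{r,z_\pm}(H_\pm)\subset H_\pm$.

By (1) again, every $F_{r,z}$ with $r<1$ factors as $F_{r'',z_\pm}\circ F_{r',z_\mp}$. Thus $Q\subset H_\pm$, and so $1/z_\pm\notin W_3$. Lemma 4 completes the proof. ∎

Condition (2) has the form of the phase test in [1]. The tested element is now a trunk of one extreme time constant in parallel with a load seen through a drop of the other extreme. The two extremes have independent multipliers.

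> **Corollary 2.** Under Assumption 1, let $0<\lambda<1$. Suppose that all radial networks with loading at most $\lambda$ and at most two kinds of load are stable. Then all radial networks with loading at most $\lambda$ are stable.

*Proof.* Fix $\omega$ and a sign. The angles allowed by one load form a subinterval of the half-circle $\operatorname{Re}(e^{j\phi}/z_\pm)>0$. Finitely many intervals that meet in pairs have a common point. ∎

For one bus and one line, this is an instance of the edge theorem for polytopes of polynomials [15].

## V. Comparison of the Four Types

We first bound the ratios of the thresholds at one frequency. We then construct extremal load values and realize them by catalogues.

Let $K(x)=(1+x)^2/(4x)$, the constant of the Kantorovich inequality [16]. With $b=\sqrt{\kappa-1}$, define
$$h(\kappa)=\max_{0\le a\le b}\frac{a^2(b-a)^2}{(1+a^2)(1+2ab-a^2)}, \tag{3}$$
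$$R(\kappa)=\begin{cases}1+h(\kappa),&\kappa\le2,\\ \max\{1+h(\kappa),\,K(\kappa-1)\},&\kappa>2.\end{cases}$$
For $\kappa\ge3$ this is simply $R(\kappa)=K(\kappa-1)$; see Appendix A.

### A. A Circle and Its Tangents

Let $\omega>0$ and $\kappa>1$. Label the ends of $Z$ as $z_t$ (trunk) and $z_d$ (drop), in either order, and let $z_m\in Z\setminus\{z_t\}$. Write $\tau_t,\tau_d,\tau_m$ for their time constants. Let $\Gamma$ be the circle through $0$, $z_t$ and $z_m$. Its *cap* is the arc in $\operatorname{Re}u>1$.

If $z_m\ne z_d$, then $z_d$ lies outside $\Gamma$, on the secant $\operatorname{Re}u=1$. One tangent from $z_d$ touches the cap, at a point $q$. The other touches $\Gamma$ at a point $q'$ with $\operatorname{Re}q'<1$. These points divide $\Gamma$ into a *near arc*, containing $z_m$, and a *far arc*, containing $z_t$. By the power of a point, $0$ lies on the open near arc if and only if
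$$|z_d|^2<|z_d-z_m|\,|z_d-z_t|. \tag{4}$$

Appendix A verifies two further facts.

- **(G1)** The cap lies in the cone spanned by $z_t$ and $z_m$. Its largest real part is at most $K(\tau_t/\tau_m)$, and tends to this value as $\omega\to\infty$.
- **(G2)** If $z_m\neq z_d$, the segment $[z_d,q]$ meets the ray through $z_m$ at a point $\rho z_m$ with $1<\rho\le1+h(\kappa)$. For $z_d=z_-$ and a suitable $\tau_m$, we have $\rho\to1+h(\kappa)$ as $\omega\to\infty$.

### B. Upper Bounds

**Lemma 5.** At every $s=j\omega$, we have $\mu_1\le K(\kappa)\mu_4$ and $\mu_1\le R(\kappa)\mu_3$. If $\kappa\le2$, then $\mu_2=\mu_3$.

*Proof.* If $Z$ is a point, $1$-safety and $4$-safety coincide, and all thresholds agree. So let $\omega>0$ and $\kappa>1$.

The set $\operatorname{conv}(1/Z)$ lies between the arc $1/Z$ and its chord. The chord is the reciprocal of the cap for $z_m=z_d$. By (G1), every point of this set has the form $1/(tz)$ with $z\in Z$ and $1\le t\le K(\kappa)$. This gives the first bound.

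For the other claims we may assume $\mu_3<\mu_1$, and rescale $P$ so that $\mu_3=1$. Then $P\cap S=\emptyset$. Let $U_0$ and $U$ be the sets of reciprocals of the nonzero points of $P$ and $Q$.

*A supporting circle.* No point of $S$ is interior to $W_3$. Such a point would be interior to the hull of finitely many points of $Q$. By continuity, $\lambda P$ would then be unsafe for some $\lambda<1$.

By Lemma 4, there is an end $z_t$ of $Z$ with $1/z_t$ on the boundary of $W_3$. Take a supporting line there. The point $1/z_t$ lies strictly between two points $1/x$ and $1/x'$ of $Q$ on this line. The line misses $0$, since otherwise one of them would lie in $S$. Write it as $\{f=1\}$, with $f$ real-linear and $f\le1$ on $Q$.

The reciprocal of this line is a circle $\Gamma$ through $0$ and $z_t$, and $U$ misses the open disc that it bounds. The open arc $\gamma$ from $x$ to $x'$ through $z_t$ avoids $0$. The interior of the triangle with vertices $0,1/x,1/x'$ misses $S$. Therefore
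$$\gamma\text{ has no point in the cone spanned by }Z\text{ with real part below }1. \tag{5}$$

*Tangency.* At least one of $x,x'$ is outside $U_0$, because $1/z_t\notin P$. Consider such a point. By (1), it is interior to a half-line in $U$ that starts at some $A\in U_0$ and points away from some $z\in Z$. This half-line must be tangent to $\Gamma$ at that point.

The tangent line does not contain $z_t$. So $z\ne z_t$ and $\operatorname{Re}A\neq1$. If $z$ were interior to $Z$, the half-lines from $A$ for nearby $z$ would cover a neighborhood of the point and enter the disc. Hence $z=z_d$. Thus $z_d$ lies outside $\Gamma$, and $A$ lies on the tangent segment from $z_d$.

*Position of $x$.* Let $x$ be the endpoint on the same side as $z_d$ of the line through $0$ and $z_t$. By (5), the arc from $z_t$ toward $x$ starts in $\operatorname{Re}u>1$. The circle returns to $\operatorname{Re}u=1$ at a point $z_m$. It lies strictly between $z_t$ and $z_d$, since $z_d$ is outside $\Gamma$.

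By (5), $\gamma$ cannot pass $z_m$. Also $z_m\notin U$. So $x$ is on the cap, while $x'$ is not. There are two cases.

*Case 1: $x'\notin U_0$.* Then $x'=q'$. The far arc lies in the union of the cap and the closure of $\gamma$, so it avoids $0$. Thus (4) holds, and
$$\tau_d^2<|\tau_m-\tau_d|\,|\tau_t-\tau_d|.$$
This forces $\tau_d=\tau_-$, and then rearranges to $\tau_+/\tau_m<\kappa-1$. In particular $\kappa>2$.

Either $x\in U_0$, or $x=q$ and $U_0$ meets $(z_d,q)$. In both cases $U_0$ has a point $tz$ with $z\in Z$ and $1<t\le\operatorname{Re}x$. By (G1),
$$\mu_1\le t\le K(\tau_+/\tau_m)\le K(\kappa-1).$$

*Case 2: $x'\in U_0$.* Then $1/z_t\in W_2$, so $\mu_2=1=\mu_3$. Moreover $x=q$, and $U_0$ contains a point $A\in(z_d,q)$.

If $A\in(z_d,\rho z_m]$, then $\mu_1\le\operatorname{Re}A\le\rho$. Otherwise $A\in[\rho z_m,q]$. Both ends of this segment lie in the closed disc bounded by $\rho\Gamma$, so $f(1/A)\ge1/\rho$. The segment $[1/A,1/x']\subset P$ crosses the line through $0$ and $1/z_t$ at a point $\theta/z_t$. There $\theta=f(\theta/z_t)\ge1/\rho$. So again $\mu_1\le\rho$, and $\rho\le1+h(\kappa)$ by (G2).

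Only Case 2 can occur when $\kappa\le2$. ∎

### C. Extremal Load Values

In these examples $\kappa>1$, $z_t=z_+$ and $z_d=z_-$.

**Example 1 (a loop).** Take $z_m=z_-$. Let $A$ be the rightmost point of the cap, and let $P=[0,1/A]$. Then $1/A\in[1/z_-,1/z_+]$, so $\mu_4\le1$. For $\lambda<\operatorname{Re}A$ we have $\lambda P\subset\mathcal B$, so $\mu_3\ge\operatorname{Re}A$. By (G1), $\operatorname{Re}A\to K(\kappa)$ as $\omega\to\infty$.

**Example 2 (a feeder).** Choose $\tau_m$ as in (G2), and put $A=\rho z_m$. Choose $A'$ on the open arc of $\Gamma$ from $z_+$ to $0$ that avoids $z_m$. Let $P=\operatorname{conv}\{0,1/A,1/A'\}$.

Then $P\cap\mathcal C$ is a triangle with vertices $0$, $1/A$ and $\theta/z_+$, where $1/\rho<\theta<1$. Hence $\mu_1\ge1/\theta$. Also $1/q\in Q$ and $1/z_+\in[1/A',1/q]$, so $\mu_2\le1$.

As $A'\to0$, the segment $[1/A,1/A']$ becomes parallel to the line $1/\Gamma$, and $\theta\to1/\rho$. Thus $\mu_1/\mu_2$ can exceed any number below $1+h(\kappa)$.

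**Example 3 (a feeder with opposed loads).** Let $\kappa>2$ and $\tau_+/(\kappa-1)<\tau_m<\tau_+$. For large $\omega$, (4) holds. Then $0$ is interior to the triangle with vertices $z_-,q,q'$.

Take $A$ on the cap. The half-line from $0$ in direction $-A$ misses $[z_-,q]$, which lies in $\operatorname{Re}u\ge1$. It also misses $[q,q']$, since it meets the closed disc only at $0$. So it leaves the triangle at a point $A'\in(z_-,q')$.

Let $P=[1/A',1/A]$. Then $P\cap\mathcal C=[0,1/A]$ and $\mu_1=\operatorname{Re}A$. Since $1/q'\in Q$ and $1/z_+\in[1/A,1/q']$, we have $\mu_2\le1$. Take $A$ rightmost, let $\omega\to\infty$, and then let $\tau_m\downarrow\tau_+/(\kappa-1)$. By (G1), $\mu_1/\mu_2$ can exceed any number below $K(\kappa-1)$.

**Example 4 (a fork).** Keep the circle of Example 3, but take $A\in(z_-,q)$ close to $q$. By continuity, the opposite half-line still meets $(z_-,q')$ at a point $A'$. Let $P=[1/A',1/A]$, which misses $S$. Both $1/q$ and $1/q'$ lie in $Q$, and $1/z_+$ lies between them. So $\mu_3\le1$. We show that $\mu_2>1$, using Lemma 4.

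Let $n$ be an affine function that vanishes on the tangent through $q$ and is negative inside $\Gamma$. Then $n(A)=0$, $n(0)<0$, and $n\le0$ on $Z$. Hence $n(tA)>0$ for $t>1$, and by (1) the inequality $n\ge0$ is preserved by adding a line. The same holds for $A'$ and its tangent.

Write the line $1/\Gamma$ as $\{f=1\}$. We have just shown that $f<1$ on $P$ and $f\le1$ on $Q$. A point of $W_2$ with $f=1$ must therefore lie in $Q$. Since $1/z_+\notin Q$, it follows that $1/z_+\notin W_2$.

Next let $g(w)=\operatorname{Re}(z_-^2w)$, so that $g(1/z_-)=1$. The points of $Q$ arising from $[0,1/A]$ lie in $\mathcal B$, where
$$g<\tfrac12\big(\operatorname{Re}z_-^2+|z_-|^2\big)=1.$$
By (1), those arising from $[0,1/A']$ lie in $-\mathcal C$. There $g\le0$, because
$$\operatorname{Re}(z_-^2\bar z)=1+\omega^2\tau_-(2\tau-\tau_-)>0\quad\text{for }z=1+j\omega\tau\in Z.$$
Thus $1/z_-\notin W_2$ as well, and $\mu_2>1\ge\mu_3$.

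### D. Sharp Ratios

The examples concern one frequency. The next lemma, proved in Appendix B, makes that frequency decisive.

**Lemma 6.** Let $\omega_0>0$, and let $\hat\mu_1,\dots,\hat\mu_4$ be the thresholds of $\operatorname{conv}\{0,a_1,\dots,a_N\}$ at $j\omega_0$. Fix $k$ and $0<\lambda<\hat\mu_k$. There are a number $M>0$ and a catalogue of $N$ loads satisfying Assumption 1 such that
$$\Lambda_k\ge\lambda/M\qquad\text{and}\qquad\Lambda_l\le\hat\mu_l/M\ \text{ for all }l.$$

**Theorem 3.** Fix $\tau_-$ and $\tau_+$, and take suprema over all catalogues satisfying Assumption 1. Then
$$\sup\frac{\Lambda_1}{\Lambda_4}=\sup\frac{\Lambda_3}{\Lambda_4}=K(\kappa),\qquad \sup\frac{\Lambda_1}{\Lambda_3}=\sup\frac{\Lambda_1}{\Lambda_2}=R(\kappa).$$
Moreover, $\Lambda_2=\Lambda_3$ for every such catalogue if and only if $\kappa\le2$. Hence, as functions of the catalogue, $\Lambda_1,\dots,\Lambda_4$ comprise exactly one function if $\kappa=1$, three if $1<\kappa\le2$, and four if $\kappa>2$.

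*Proof.* Minimizing over $\omega$ in Lemma 5 gives the upper bounds, and the equality for $\kappa\le2$. Lemma 6 turns Examples 1–3 into the matching lower bounds. It turns Example 4 into a catalogue with $\Lambda_2>\Lambda_3$. Finally, $K(1)=R(1)=1$, and both constants exceed $1$ when $\kappa>1$. ∎

## VI. Practical Application to Microgrid Design

*1) Measuring the loading.* Suppose that all sources have voltage $V_s$ and the loads draw constant power. Bus $i$ then draws the current $p_iV_i$, and
$$\mathbf L^{-1}\operatorname{diag}(p)V=V_s\mathbf 1-V.$$
The matrix on the left is entrywise nonnegative, and its spectral radius is the loading. By the Collatz–Wielandt bound [16], the loading is at most $\max_i(V_s-V_i)/V_i$. A local undervoltage limit therefore enforces a loading limit without knowledge of the graph.

*2) Derating a single-line study.* The number $\Lambda_1$ is a classical gain margin. It is the least $\lambda>0$ for which $\lambda(1+j\omega\tau)w(j\omega)=1$ for some frequency, time constant and load mixture $w$. Loading below $\Lambda_1/R(\kappa)$ guarantees stability on every tree. Loading below $\Lambda_1/K(\kappa)$ guarantees it on every graph. Neither factor can be improved in general.

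| $\kappa$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $R(\kappa)$, radial | 1 | 1.030 | 1.125 | 1.563 | 2.778 |
| $K(\kappa)$, meshed | 1 | 1.125 | 1.333 | 1.800 | 3.025 |

*3) Compatibility classes.* Reference [1] proposes labeling components by compatibility class. For radial service up to a stated loading, Corollary 2 shows that a table of compatible pairs determines all such classes. A radial label does not extend to meshed service. By Example 1 and Lemma 6, for every $\kappa>1$ there is a single kind of load that destabilizes two parallel cables at a loading where every radial network is stable.

## VII. Discussion

Within the model, the results have the following advantages.

- They are exact. When (2) fails, a fork within the loading limit has an eigenmode on the imaginary axis.
- They do not depend on the size of the network or the order of the load models.
- They separate the effect of the graph from that of the parameters. The radial and meshed tests in [1] each use a single line time constant. In that case all graphs have the same critical loading, so the observed difference does not show that radial graphs are worse as a class.

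They also have limitations.

- The analysis is small-signal. Any dependence of a normalized admittance on the operating voltage must be covered by the catalogue.
- The tree reduction uses stiff sources and loads with negative steady-state incremental conductance. It does not cover buses with net positive conductance or sources with their own control dynamics.
- Necessity uses arbitrary component sizes and allows opened or shorted lines. With sizes restricted, the certificate remains sufficient but may be conservative.
- The extremal catalogues are synthetic and sharply resonant. We do not claim that commercial converters come close to the sharp ratios.

## VIII. Conclusion

For DC microgrids with stiff sources, RL lines and regulated loads satisfying Assumption 1, the critical loading depends on the graph only through four types. The spread of the line time constants decides how many of these types can be told apart. Radial networks admit an exact decentralized test with two phase multipliers. It remains open whether a finite classification survives the addition of controlled sources, or the passage to matrix-valued AC admittances.

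## Appendix A

Write $u=1+X+jy$, $y_t=\omega\tau_t$ and $y_m=\omega\tau_m$. The circle $\Gamma$ has equation
$$X^2+(1+y_ty_m)X+(y-y_t)(y-y_m)=0. \tag{6}$$

*Proof of (G1).* Substituting $u=t(1+j\omega\tau)$ with $t\neq0$ gives
$$t=1+\frac{\omega^2(\tau-\tau_m)(\tau_t-\tau)}{1+\omega^2\tau^2}.$$
So $t>1$ exactly when $\tau$ lies between $\tau_m$ and $\tau_t$. For such $\tau$, the value $t$ increases with $\omega$ to $(\tau_t+\tau_m)/\tau-\tau_t\tau_m/\tau^2$. The maximum of this limit is $K(\tau_t/\tau_m)$, attained at $\tau=2\tau_t\tau_m/(\tau_t+\tau_m)$.

*Proof of (G2).* By (G1), $[z_d,q]$ crosses the ray through $z_m$ at an interior point, so $\rho>1$. By (6), $\operatorname{Im}q$ lies between $y_m$ and $y_t$.

Put $d_t=|\tau_t-\tau_d|$ and $d_m=|\tau_m-\tau_d|$. Write the segment as $X=\sigma v$, where $v=|y/\omega-\tau_d|$ and $\sigma>0$. Tangency means that (6) has a positive double root in $v$, so
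$$\sigma(\tau_t\tau_m+\omega^{-2})=d_t+d_m-2\sqrt{(1+\sigma^2/\omega^2)\,d_td_m}.$$
Therefore $\sigma\le\sigma_\infty:=(\sqrt{d_t}-\sqrt{d_m})^2/(\tau_t\tau_m)$, and $\sigma\to\sigma_\infty$ as $\omega\to\infty$. Also $\rho-1=\sigma|\rho\tau_m-\tau_d|$. Choose the time unit so that $\tau_-=1$ and $d_t=b^2$.

- If $\tau_d=\tau_-$, then $\rho-1=\sigma d_m/(1-\sigma\tau_m)$. Put $a=\sqrt{d_m}$. Then $\tau_m=1+a^2$ and $\sigma_\infty\tau_m=(b-a)^2/(1+b^2)<1$.
- If $\tau_d=\tau_+$, then $\rho-1=\sigma d_m/(1+\sigma\tau_m)$. Put $a=b-\sqrt{d_m}$. Then $\tau_m=1+2ab-a^2$ and $\sigma_\infty\tau_m=a^2$.

Both expressions increase with $\sigma$. At $\sigma_\infty$, both equal the fraction in (3). In the first case $a$ can be any point of $(0,b)$, so it can be chosen to maximize that fraction.

*The case $\kappa\ge3$.* Put $a=\theta b$. By the Cauchy–Schwarz inequality, the denominator in (3) is at least $b^2\big(\theta+\sqrt{\theta(2-\theta)}\big)^2$. This is at least $16b^2\theta^2(1-\theta)^2$, because $\theta(3-4\theta)^2\le1\le2-\theta$ on $[0,1]$. So $h\le b^2/16$. For $b^2\ge2$, this is at most $(b^2-1)^2/(4b^2)=K(\kappa-1)-1$.

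## Appendix B

*Proof of Lemma 6.* We first construct a peak function. For $0<\nu<1$, the function $x^\nu/(x^\nu+(1-x)^\nu)$ is continuous on the closed disc $\overline{\mathcal B}$ and analytic inside it. It is real on $[0,1]$ and fixes $0$ and $1$. Its image shrinks to $[0,1]$ as $\nu\to0$.

Approximate it uniformly by real polynomials, and add a small affine correction. This gives real polynomials $\chi$ with $\chi(0)=0$ and $\chi(1)=1$ that map $\overline{\mathcal B}$ into any prescribed neighborhood of $[0,1]$.

Let $e_\ell$ be the real polynomial of degree at most one with $e_\ell(j\omega_0)=a_\ell$. Fix $c>\tau_+$, and for $\zeta,M>0$ set
$$\beta(s)=\frac{\zeta s}{s^2+\zeta s+\omega_0^2},\qquad \psi=\chi(\beta)^4,\qquad w_\ell=(1-cs)(1-\psi)+Me_\ell\psi .$$
The function $\beta$ maps the imaginary axis into $\overline{\mathcal B}$. We have $\psi(0)=0$, $\psi(j\omega_0)=1$ and $\psi=O(s^{-4})$. So Assumption 1 holds with $c_\ell=c$ and $g_\ell=-1$. Also $w_\ell(j\omega_0)=Ma_\ell$, which gives $\Lambda_l\le\hat\mu_l/M$.

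It remains to arrange that $\mu_k(j\omega)\ge\lambda/M$ for all $\omega\ge0$. We choose $\chi$, $\zeta$ and $M$ in that order.

*Near $\omega_0$.* The set $\operatorname{conv}\{0,t_1\lambda a_1,\dots,t_N\lambda a_N\}$ is $k$-safe at $j\omega_0$ for all $t_\ell\in[0,1]$, since it is contained in a safe set. By compactness, there is an $\varepsilon>0$ such that safety persists whenever $\omega$ and these $N$ points move by at most $\varepsilon$.

Choose $\delta<\min(\varepsilon,\omega_0)$ and $\chi$ so that $\lambda e_\ell(j\omega)\chi(x)^4$ is within $\varepsilon/2$ of $[0,\lambda a_\ell]$ for all $|\omega-\omega_0|\le\delta$ and $x\in\overline{\mathcal B}$. In this band $\lambda w_\ell/M=\lambda e_\ell\psi+O(1/M)$. Hence $(\lambda/M)P$ is $k$-safe there for large $M$.

*Outside this band, with $\omega\le M^{2/5}$.* We have $|\beta(j\omega)|\le\zeta\omega/|\omega^2-\omega_0^2|$. So $|z_+\lambda e_\ell\psi|=O(\zeta^4)$, uniformly outside the band. Fix $\zeta$ so that this is below $1/4$. The other term of $z_+\lambda w_\ell/M$ is $O(M^{-1/5})$.

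For large $M$, all points of $(\lambda/M)P$ therefore have modulus below $1/(2|z_+|)$. All points of $\operatorname{conv}(1/Z)$ have modulus at least $1/(\sqrt2\,|z_+|)$, since $1/Z$ lies in one quadrant. Thus $\lambda/M<\mu_4\le\mu_k$.

*For $\omega\ge M^{2/5}$.* Here $-w_\ell(j\omega)=jc\omega-1+O(M^{-1/5})$ uniformly. Use the multiplier of Lemma 1 with $1/c<a<1/\tau_+$. For large $M$, it gives every line and load admittance a positive real part. No network has eigenmode $j\omega$, so $\mu_k(j\omega)=\infty$.

Theorem 1 now gives $\Lambda_k\ge\lambda/M$. ∎
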